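# Soft Constraints with Constants: A Dichotomy over Every Valuation Structure, and All of NP over Semirings

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft constraints have two general frameworks. In the valued framework costs form a totally ordered monoid, and in the semiring framework they need only be partially ordered. The known complexity dichotomy concerns rational costs under addition. In this paper we determine whether it extends to each framework, for finite languages over a finite domain that contain the constants, that is, the constraints fixing a variable to a value. Over *every* valuation structure, each such language is either tractable (counting a comparison of costs as one step) or NP-hard, and we give an algebraic criterion separating the cases. Over semirings, where the task is to find an assignment that no other strictly improves, *every* NP search problem is polynomial-time equivalent to the problem for one such language over a suitable semiring. Hence that framework has no dichotomy unless P = NP.

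## 1. Introduction

A soft constraint assigns a cost to each combination of values of its variables. The *valued* framework (Schiex et al., 1995) takes costs from a totally ordered monoid, and covers weighted, fuzzy, probabilistic and lexicographic problems. The *semiring* framework (Bistarelli et al., 1997) also allows incomparable costs.

Cohen et al. (2004) began the search for tractable additive languages over non-Boolean domains. They described both frameworks, required that costs can be cancelled, and then specialized to the addition of numbers. For rational costs the classification is now complete (Thapper & Živný, 2016; Kozik & Ochremiak, 2015; Kolmogorov et al., 2017), given the dichotomy for crisp constraints (Bulatov, 2017; Zhuk, 2020). However, it does not transfer to other costs by encoding them as numbers.

**Example 1.1** Each of a set of machines is to be switched on or off. The first priority is to minimize the number of marked machines that are on. The second is to minimize the number of listed pairs in which both machines are off. This is easy: switch off exactly the marked machines. If the priorities are replaced by any two fixed positive weights, and pairs may be listed repeatedly, the problem contains Vertex Cover and is NP-hard. □

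General structures present a further difficulty, because a difference between two costs may vanish when a third is added to both. Such structures have been studied in connection with local consistency (Cooper & Schiex, 2004), and the cost of evaluating unrestricted semiring problems has also been examined (Eiter & Kiesel, 2021). We know of no published classification of finite languages in either general framework.

In this paper we consider finite languages containing the constants. For rational costs every language is equivalent to one of this kind; for general costs it is a real assumption. We prove two results.

- The valued framework has a dichotomy, with no hypothesis on the valuation structure (Theorem 4.6).
- The semiring framework contains every NP search problem, up to polynomial-time equivalence (Theorem 5.3).

The first proof splits a valuation structure into finitely many levels and solves these in turn. The second follows Feder and Vardi (1998) and Bodirsky and Grohe (2008) in ruling out a dichotomy by capturing all of NP, although the construction is different.

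## 2. Definitions

**Definition 2.1** A *cost structure* is a commutative monoid $(E,\oplus,0)$ with a partial order in which $0$ is least, some element $\top$ is greatest, and $\alpha\le\beta$ implies $\alpha\oplus\gamma\le\beta\oplus\gamma$. It is a *valuation structure* if the order is total.

The semirings of Bistarelli et al. (1997), called *c-semirings*, are cost structures under multiplication, with better values regarded as smaller. Conversely, the non-empty finite antichains of a cost structure form a c-semiring: the sum takes the minimal elements of the union, and the product takes the minimal elements of the pairwise aggregates. The singletons form a copy of the original structure (see also Knapp & Schiendorfer, 2014). Thus the two notions define the same class of problems below.

**Definition 2.2** Let $D$ be a finite set with $|D|\ge2$. A *language* $\Gamma$ is a finite set of functions $\phi:D^r\to E$. It *contains the constants* if, for each $b\in D$, it contains the unary function equal to $0$ at $b$ and $\top$ elsewhere.

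An instance $P$ of sCSP($\Gamma$) is a set $V$ of variables and a list of constraints, each applying a function of $\Gamma$ to a tuple of variables. The *evaluation* $\Phi_P(x)$ of $x\in D^V$ is the aggregate of the costs of the constraints. The task is to find a *solution*, that is, an $x$ for which no $y$ has $\Phi_P(y)<\Phi_P(x)$.

We call sCSP($\Gamma$) *tractable* if it can be solved in polynomial time, counting each comparison of two evaluations as one step. When evaluations can be compared in polynomial time, this is ordinary tractability. NP-hardness refers to polynomial-time Turing reductions. A variable subject to a constant constraint is *pinned*.

A *polymorphism* of a set of relations is an operation on $D$ that preserves each of them when applied coordinatewise. It is *cyclic* if it has arity at least 2 and is unchanged by rotating its arguments.

**Theorem 2.3** (Bulatov et al., 2005; Barto & Kozik, 2012; Bulatov, 2017; Zhuk, 2020) *Let $\Delta$ be a set of relations on $D$ containing all singletons $\{b\}$. If $\Delta$ has a cyclic polymorphism, then it has one of every prime arity $p>|D|$, and the crisp constraint satisfaction problem (CSP) over each finite subset of $\Delta$ can be solved in polynomial time. Otherwise the CSP over some finite subset is NP-complete.*

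## 3. The Levels of a Valuation Structure

In this section and the next, $E$ is a valuation structure and $\Gamma$ contains the constants. Let $\rho_1,\dots,\rho_k$ be the non-zero costs occurring in $\Gamma$, and let $e_1,\dots,e_k$ be the unit vectors. For $n\in\mathbb N^k$, let $\|n\|$ be the aggregate of $n_i$ copies of each $\rho_i$. Let $n_P(x)$ count the constraints of each cost under $x$, so that $\Phi_P(x)=\|n_P(x)\|$.

For each $i$, the congruences $\{(u,v):\|u+te_i\|=\|v+te_i\|\}$ on $\mathbb N^k$ increase with $t$. Every congruence on $\mathbb N^k$ is finitely generated (Rédei, 1965). Hence we can fix $T\ge1$ such that all these sequences are constant for $t\ge T$.

**Definition 3.1** A *frame* is a vector $a\in\{0,\dots,T\}^k$. Given a frame, put
$$F=\{i:a_i=T\},\qquad S=\{u\in\mathbb Z^k:u_i\ge0\text{ for }i\notin F\}.$$
For $u,v\in S$, write $u\preceq v$ if $\|a+u+c\|\le\|a+v+c\|$, where $c\in\mathbb N^k$ is supported on $F$ and $u+c,\,v+c\ge0$.

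By the choice of $T$, this does not depend on $c$. It is a total preorder, and $u\preceq v$ implies $u+w\preceq v+w$. We write $\sim$ for the associated equivalence. A subset of $S$ is *convex* if it contains everything lying between two of its elements in this preorder.

**Lemma 3.2** *For each frame there is a chain of convex submonoids*
$$S=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_s=\{u:u\sim0\},$$
*where $S_j=S\cap L_j$ for subspaces $\mathbb Q^k=L_0\supset\dots\supset L_s$, and each level $j\ge1$ has one of the following types.*

- *Real: a $\mathbb Q$-linear map $\ell_j:\mathbb Q^k\to\mathbb R$ is non-decreasing on $(S_{j-1},\preceq)$, and $S_j=\{u\in S_{j-1}:\ell_ju=0\}$.*
- *Penalty: for some set $B_j$ disjoint from $F$ we have $S_j=\{u\in S_{j-1}:u_i=0\text{ for }i\in B_j\}$, and $u\succ0$ for all $u\in S_{j-1}\setminus S_j$.*
- *Bonus: as for a penalty, but with $u\prec0$.*

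**Proof:** Suppose that $M=S_{j-1}$ has been constructed and contains an element not equivalent to $0$. By Gordan's lemma, $M$ is finitely generated. Let $c$ be the sum of its generators, so that for each $w\in M$ we have $tc-w\in M$ for large $t$.

Write $u\preceq^*v$ if $u+tc\preceq v+tc$ for large $t$. Adding $tc-w$ shows that $u+w\preceq^*v+w$ implies $u\preceq^*v$. Thus $\preceq^*$ extends to a translation-invariant total preorder on the group $M-M$.

If this preorder is non-trivial, its quotient is a non-zero finitely generated ordered abelian group. Factoring out the largest proper convex subgroup and applying Hölder's theorem gives a non-zero monotone homomorphism to $\mathbb R$. A linear extension $\ell_j$ defines a real level.

Otherwise, for large $t$, the element $z=tc$ satisfies $z+u\sim z$ for every generator $u$, and hence for every $u\in M$. Then $z\not\sim0$, by our assumption on $M$. Suppose $z\succ0$, so that $u\preceq u+z\sim z$ for all $u\in M$. Put
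$$M'=\{u\in M:mu\not\sim z\text{ for all }m\ge1\}.$$
This set contains $0$ and is downward closed in $M$. It is therefore convex, and every other element of $M$ is $\succ0$. It is closed under addition, since $u\preceq v\in M'$ gives $u+v\preceq2v\in M'$. Also, if $u,v\in M$ and $u+v\in M'$, then $u\in M'$.

Let $B_j$ consist of the coordinates outside $F$ that vanish throughout $M'$. Choose $v\in M'$ positive in all other coordinates outside $F$. If $u\in M$ vanishes on $B_j$, then $tv-u\in M$ for large $t$, and so $u\in M'$. Hence $S_j=M'$ is a penalty level. If $z\prec0$, reversing the preorder gives a bonus level.

The dimension of $L_j$ falls at each step, so the construction ends. □

**Example 3.3** Let $E$ consist of $(0,0)$, $\top$, and the pairs $(m,b)$ with $m\ge1$ and $b\in\{0,1\}$. First entries are added and second entries are combined by maximum. Smaller $m$ is better, and ties are broken in favour of $b=1$. Take $\rho_1=(1,0)$, $\rho_2=(1,1)$, $\rho_3=\top$ and $a=(T,0,0)$. There is a penalty level $u_3=0$, then a real level $u_1+u_2=0$, then a bonus level $u_2=0$. □

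We fix one chain for each of the finitely many frames. Working in one frame, put $A_j=S_j\cup\{u\in S:u\succeq0\}$.

**Lemma 3.4** *Let $u,v\in A_j$.*

1. *If $u\preceq v$ and $v\in S_j$, then $u\in S_j$.*
2. *We have $u+v\in A_j$, and $u+v\in S_j$ only if $u,v\in S_j$.*

**Proof:** Part 1 is convexity. For closure under addition, the only case to check is $u\succeq0$ and $v\in S_j$. Then $u+v$ is either $\succeq0$ or between $v$ and $0$. Now let $u+v\in S_j$. If one summand lies in $L_j$, so does the other. If both are $\succeq0$, both are $\preceq u+v$, and part 1 applies. □

A vector of $S$ lies in $S_j$, or in $A_j$, exactly when any given positive multiple of it does. We extend both notions to rational vectors by scaling.

**Definition 3.5** Consider an instance $J$ together with a *reference vector* $n^*\in\mathbb Z^k$ supported on $F$. The *excess* of an assignment is $\varepsilon(x)=n_J(x)-n^*$. Put $O_j(J)=\{x:\varepsilon(x)\in S_j\}$. We call $J$ *$j$-regular* if every excess lies in $A_j$ and $O_j(J)\ne\emptyset$.

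A $j$-regular instance is $(j-1)$-regular. Lemma 3.4 immediately gives the following.

**Lemma 3.6** *Place some $j$-regular instances $J_i$ on a common set of variables, allowing identifications. Let $J$ be their sum, with the sum of their reference vectors. If some assignment lies in every $O_j(J_i)$, then $J$ is $j$-regular and $O_j(J)$ consists of all such assignments.*

**Definition 3.7** For a penalty or bonus level $j$, let $\Delta_j$ be the set of relations $O_j(J)$, where $J$ is $j$-regular. For a real level $j$ and a $(j-1)$-regular $J$, let $f_J$ equal $\ell_j\varepsilon$ on $O_{j-1}(J)$ and $\infty$ elsewhere. In this case let $\Delta_j$ be the set of relations $\arg\min f_J$.

At a real level too, $\Delta_j$ contains $O_j(J)$ for every $j$-regular $J$, since then $f_J\ge0$ with equality exactly on $O_j(J)$.

Moreover, each $\Delta_j$ contains all singletons. To see this, let $\rho_i=\top$. Then $u+e_i\sim e_i$ for all $u\in S$, so $e_i\in S_1$ would force $S\subseteq L_1$, which is false. Hence the constant constraint for $b$, with $n^*=0$, is $j$-regular and has $O_j=\{b\}$.

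**Proposition 3.8** *If, in some frame, some $\Delta_j$ has no cyclic polymorphism, then* sCSP($\Gamma$) *is NP-hard.*

**Proof:** Take an instance $X$ of the NP-complete CSP given by Theorem 2.3. Replace each constraint by the instance defining its relation, and call the sum $J$. Add constraints on fresh pinned variables whose costs have count vector $a$. Let $y$ be a solution of the result.

If $X$ has a satisfying assignment $x$, then $\|a+n_J(y)\|\le\Phi(y)\le\|a+n_J(x)\|$, so $\varepsilon(y)\preceq\varepsilon(x)$. At a penalty or bonus level, Lemmas 3.4 and 3.6 give $y\in O_j(J)$, so $y$ satisfies $X$. At a real level they give $y\in O_{j-1}(J)$, and hence $f_J(y)\le f_J(x)$. Since $x$ minimizes every summand of $f_J$, so does $y$. Thus $X$ is satisfiable if and only if $y$ satisfies it. □

## 4. The Dichotomy

We now assume that every $\Delta_j$, in every frame, has a cyclic polymorphism. This assumption concerns whole instances, and it need not be inherited by their individual constraints. The main task is therefore to recover local relations to which Theorem 2.3 applies.

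### 4.1 Rounding

Fix a real level $j$. Let $\mathcal W$ be the class of functions obtained by forming non-negative real combinations of functions $f_J$, on arbitrary tuples of variables, and minimizing over some of the variables. We use the convention $0\cdot\infty=\infty$. The *domain* of a function is the set where it is finite.

**Lemma 4.1** *Let $g\in\mathcal W$ be binary, with domain contained in $B^2$, and suppose $g(b,b)<\infty$ for all $b\in B$. Regard $g$ as a weighted directed graph. If for every $t$ there is a walk of length $t$ and weight at most $t\lambda$, then $g(b,b)\le\lambda$ for some $b$.*

**Proof:** Decomposing long walks gives a cycle of mean weight at most $\lambda$. Repeating it and padding with loops gives closed walks of every length $p$ and weight at most $p\lambda+O(1)$. It therefore suffices to show that, for each prime $p>|D|$, the least weight of a closed walk of length $p$ is $p\min_bg(b,b)$.

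Let $H$ be the sum, around a cycle, of $p$ copies of the combination defining $g$, each with its own auxiliary variables. If the coefficients are positive integers, Lemma 3.6 gives $\arg\min H\in\Delta_j$. Applying a $p$-ary cyclic polymorphism to the rotations of a minimizer gives a rotation-invariant minimizer. So $\min H$ equals the minimum over rotation-invariant assignments.

The domain of $H$ does not depend on the coefficients. Both minima are therefore continuous and homogeneous in the coefficients, and the equality extends to all non-negative real coefficients. □

Let $f\in\mathcal W$, and let $\tau$ map its coordinates onto a set $V$ of *types*. Put $D_v=\{x_v:x\in D^V,\ f(x\circ\tau)<\infty\}$. A probability distribution on the domain of $f$ is *balanced* if all coordinates of each type $v$ have the same marginal, and this marginal is supported in $D_v$.

For rational functions the next lemma is essentially the main theorem of Kolmogorov et al. (2017). We need real values, and give a different proof.

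**Lemma 4.2** *For every balanced distribution $\omega$, we have $\min_xf(x\circ\tau)\le\mathbb E_\omega f$.*

**Proof:** Let $U_v$ be the convex cone of unary functions in $\mathcal W$ with domain exactly $D_v$. It contains the zero function on $D_v$, obtained from $0\cdot f(x\circ\tau)$. Choose $\chi_v$ in its relative interior.

It suffices to prove the result after adding $\delta\chi_{\tau(i)}$ to each coordinate $i$ of $f$, for arbitrary $\delta>0$, so assume this has been done. We may also assume that $\omega$ minimizes $\lambda=\mathbb E_\omega f$ among balanced distributions. Let $\mu_v$ be its marginals, and write $\langle\psi,\mu_v\rangle$ for the expectation of $\psi$. We first show:
$$\text{for each }\psi\in U_v\text{ there is }\psi^*\in U_v\text{ with }\min(\psi+\psi^*)=\langle\psi+\psi^*,\mu_v\rangle.\tag{1}$$

Let $m=|D|$, and take a variable $(v,\mathbf b)$ for each $\mathbf b\in(\operatorname{supp}\mu_v)^m$. Draw $y^1,\dots,y^m$ independently from $\omega$, apply $f$ to the variables $(\tau(i),(y^1_i,\dots,y^m_i))$, and let $H\in\mathcal W$ be the expectation. An assignment with finite $H$ maps $\omega^m$ to a balanced distribution, on which $f$ has expectation $H$. So $H\ge\lambda$, and equality holds for each projection $(v,\mathbf b)\mapsto b_l$.

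Choose $\mathbf b$ listing all of $\operatorname{supp}\mu_v$, and minimize $H$ over all variables except $(v,\mathbf b)$. The result attains its minimum throughout $\operatorname{supp}\mu_v$. It is finite on $D_v$, by the assignments $(v',\mathbf b')\mapsto x_{v'}$ with $f(x\circ\tau)<\infty$. So it has the form $\beta\chi_v+\psi'$, with $\beta>0$ and $\psi'\in U_v$. Since $\chi_v$ is relatively interior, $\beta\chi_v=\gamma\psi+\psi''$ for some $\gamma>0$ and $\psi''\in U_v$. Then $\psi^*=(\psi'+\psi'')/\gamma$ satisfies (1).

Now let $f'$ arise from $f$ by identifying some coordinates of equal type. We claim that, for all $\psi_i\in U_{\tau(i)}$,
$$\min_y\Big(f'(y)+\sum_i\psi_i(y_i)\Big)\le\lambda+\sum_i\langle\psi_i,\mu_{\tau(i)}\rangle.\tag{2}$$
For $f'=f$ this follows by averaging over $\omega$. Suppose it holds for $f'$, and consider two coordinates of type $v$. Fix the $\psi_i$, and let $\lambda'$ be the right side of (2). Let $g(b,b')$ be the minimum on the left with these two coordinates fixed to $b,b'$. Then $g(b,b)$ is finite for $b\in D_v$.

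Define $\xi_0=0\in U_v$ and $\xi_{t+1}(b')=\min_b(\xi_t(b)+g(b,b'))$, which again lies in $U_v$. Apply (2) with $\xi_t$ and $\xi_{t+1}^*$ added at the two coordinates. Together with (1), this gives
$$\langle\xi_{t+1}+\xi_{t+1}^*,\mu_v\rangle=\min(\xi_{t+1}+\xi_{t+1}^*)\le\lambda'+\langle\xi_t+\xi_{t+1}^*,\mu_v\rangle.$$
Hence $\min\xi_t\le\langle\xi_t,\mu_v\rangle\le t\lambda'$. By Lemma 4.1, $g(b,b)\le\lambda'$ for some $b$, which is (2) with the two coordinates identified. Making all possible identifications and taking every $\psi_i=0$ proves the lemma. □

### 4.2 Local descriptions of the levels

Fix a frame and an $s$-regular instance $P$ in which every variable is constrained. A *system* $Y$ gives a relation $Y_c$ for each constraint $c$, of the same arity as $c$. We regard it as a crisp instance, and take inclusions and unions constraint by constraint.

A *coupling of order $N$* consists of rational distributions $w_v$ on $D^N$ for the variables, and $w_c$ on $N\times r$ matrices over $D$ for the constraints, where $r$ is the arity of $c$. Each column must have the distribution of the corresponding variable. The coupling is *full on $Y$* if each $w_c$ has support $Y_c^N$.

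A coupling of order 1 is a *pseudo-solution*, that is, a rational point of the basic linear programming relaxation (Kolmogorov et al., 2015). Its support is a system. Its excess $\varepsilon(\mu)$ is its expected count vector minus $n^*$.

A coupling $w$ with common denominator $q$ defines an instance $P^w$, a weighted form of the indicator problem of Jeavons et al. (1997). Its variables are the pairs $(v,\mathbf b)$ with $\mathbf b\in D^N$. For each $c$ and each matrix $\mathbf t$, it has $qw_c(\mathbf t)$ copies of $c$, in which each variable is paired with its column of $\mathbf t$. Its reference vector is $qn^*$.

An assignment to $P^w$ is a family $h$ of maps $h_v:D^N\to D$. It sends $w$ to a pseudo-solution $h(w)$, and its excess is $q\varepsilon(h(w))$. If $w$ is full on $Y$, the support of $h(w)$ is the system $h(Y)$ with relations $h(Y_c^N)$.

We next need a computable substitute for the statement that each tuple of $Y$ extends to a satisfying assignment. It adapts the double dualization construction of category theory (Kock, 1970).

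**Definition 4.3** A *formal solution from $Y$ to $Z$* is a family of maps $\Psi_v:D^D\to D$ with the following property. Whenever $c$ has variables $v_1,\dots,v_r$ and the unary maps $(p_1,\dots,p_r)$ send $Y_c$ into $Z_c$, we have $(\Psi_{v_1}(p_1),\dots,\Psi_{v_r}(p_r))\in Z_c$. It *passes through* $t\in Y_c$ if $\Psi_{v_i}(p)=p(t_i)$ for all $i$ and $p$. We write $Y\leadsto Z$ if some formal solution passes through each tuple of $Y$.

An assignment $x$ satisfying $Y$ gives the formal solution $\Psi_v(p)=p(x_v)$. A formal solution remains one when $Y$ is enlarged.

**Lemma 4.4** *Suppose $Y\leadsto Z$.*

1. *If $Y\subseteq Z$, each tuple of $Y$ extends to an assignment satisfying $Z$.*
2. *For every family $h$ of maps $D^N\to D$, we have $h(Y)\leadsto Z$.*

**Proof:** For part 1, evaluate the formal solution at the identity map. For part 2, let $\Psi^l$ pass through $t^l\in Y_c$, for $l=1,\dots,N$, and put
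$$\Psi_v(p)=\Psi^1_v\big(b_1\mapsto\cdots\Psi^N_v\big(b_N\mapsto p(h_v(b_1,\dots,b_N))\big)\cdots\big).$$
Suppose $(p_1,\dots,p_r)$ sends $h(Y_d^N)$ into $Z_d$, for some constraint $d$. Then the innermost expressions form a tuple of $Z_d$ whenever all $N$ rows lie in $Y_d$. Applying $\Psi^N$ eliminates the last row and preserves this property. Continuing down to $\Psi^1$ shows that $\Psi$ is a formal solution. On the variables of $c$, each $\Psi^l$ substitutes $t^l$ for row $l$, so $\Psi$ passes through $h(t^1,\dots,t^N)$. □

Define systems $Z^0,\dots,Z^s$ recursively. Call $Y$ *$j$-good* if it is the support of a pseudo-solution with excess in $L_j$, and $Y\leadsto Z^i$ for all $i<j$. Let $Z^j$ be the union of all $j$-good systems. Each $x\in O_j(P)$ gives a $j$-good system. Averaging pseudo-solutions shows that $Z^j$ is itself $j$-good. Every $j$-good system is $(j-1)$-good, and $Z^0$ consists of full relations.

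**Proposition 4.5** *The following hold for $0\le j\le s$.*

1. *Every pseudo-solution supported within $Z^j$ has excess in $L_j$. In particular, the assignments satisfying $Z^j$ are exactly those in $O_j(P)$.*
2. *If $Y$ is $j$-good and $w$ is full on $Y$, then $P^w$ is $j$-regular and $O_j(P^w)=\{h:h(Y)\text{ is }j\text{-good}\}$.*

**Proof:** Both parts are immediate for $j=0$. Assume them for $j-1$. The main step is the following claim.

> If $Y$ is $(j-1)$-good and $Y\leadsto Z^{j-1}$, then every pseudo-solution $\mu$ with support $Y$ has $\varepsilon(\mu)\in A_j$.

By induction, $\varepsilon(\mu)\in S_{j-1}$. By Lemma 4.4, each tuple of $Y$ extends to an element of $O_{j-1}(P)$. Recall also that all assignments to $P$ have excess $\succeq0$.

At a penalty level, $S_{j-1}\subseteq A_j$ and there is nothing to prove. At a bonus level, $O_{j-1}(P)=O_j(P)$. So no tuple of $Y$ has cost $\rho_i$ with $i\in B_j$, and $\varepsilon(\mu)\in S_j$.

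At a real level we must show that $\ell_j\varepsilon(\mu)\ge0$. Let $N$ be a common denominator of $\mu$. Let $w^0$ be the coupling in which $w^0_c$ lists the multiset $N\mu_c$ in uniformly random order. Call $(v,\mathbf b)$ *typical* if $\mathbf b$ lists $N\mu_v$. For rational $0<\eta<1$, the coupling $w=(1-\eta)w^0+\eta\mu^N$ is full on $Y$. So $P^w$ is $(j-1)$-regular.

Let $f\in\mathcal W$ be $f_{P^w}/q$ minimized over the variables that are not typical, and give $(v,\mathbf b)$ the type $v$. For $x\in O_{j-1}(P)$, the assignment $(v,\mathbf b)\mapsto x_v$ lies in $O_{j-1}(P^w)$. Hence $\operatorname{supp}\mu_v\subseteq D_v$. Each of the $N$ projections sends $w$ to $\mu$. Restricted to the typical variables, a uniformly random projection therefore gives a balanced distribution, with $\mathbb Ef\le\ell_j\varepsilon(\mu)$.

Lemma 4.2 now gives $h\in O_{j-1}(P^w)$ and $x\in D^V$ such that $h_v(\mathbf b)=x_v$ on typical variables and $\ell_j\varepsilon(h(w))\le\ell_j\varepsilon(\mu)$. The assignment $x$ satisfies $h(Y)\subseteq Z^{j-1}$, so $\ell_j\varepsilon(x)\ge0$. Thus
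$$\ell_j\varepsilon(\mu)\ge(1-\eta)\ell_j\varepsilon(x)+\eta\,\ell_j\varepsilon(h(\mu^N))\ge-\eta C,$$
where $C$ bounds $|\ell_j\varepsilon|$ over all pseudo-solutions of $P$. Letting $\eta\to0$ proves the claim.

For part 1, let $\mu$ have support $Z^j$ and excess in $L_j$, and let $\nu$ be supported within $Z^j$. For small rational $\eta>0$, both $\mu\pm\eta(\nu-\mu)$ are pseudo-solutions with support $Z^j$. Their excesses lie in $A_j$ and sum to an element of $S_j$. By Lemma 3.4 both lie in $S_j$, so $\varepsilon(\nu)\in L_j$.

For part 2, $P^w$ is $(j-1)$-regular by induction. If $h\notin O_{j-1}(P^w)$, its excess lies in $A_j\setminus S_j$ and $h(Y)$ is not $j$-good. Otherwise $h(Y)$ is $(j-1)$-good, and $h(Y)\leadsto Z^{j-1}$ by Lemma 4.4. The claim then puts the excess of $h$ in $A_j$. By the definition of goodness and part 1, this excess lies in $S_j$ exactly when $h(Y)$ is $j$-good. The projections show that $O_j(P^w)\ne\emptyset$. □

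### 4.3 The algorithm

**Theorem 4.6** *Let $E$ be any valuation structure, and let $\Gamma$ be a finite language over $E$ containing the constants. If every $\Delta_j$, in every frame, has a cyclic polymorphism, then* sCSP($\Gamma$) *is tractable. Otherwise it is NP-hard.*

**Proof:** Hardness is Proposition 3.8. For tractability, fix a cyclic polymorphism $\kappa_j$ of each $\Delta_j$. These operations, the frames and the subspaces $L_j$ are finite data depending only on $\Gamma$ and $E$.

First suppose we are given an $s$-regular instance $P$ with its reference vector. We find an element of $O_s(P)$ in polynomial time. This is trivial if $s=0$.

For $j\ge1$, each $Z^j_c$ is preserved by $\kappa_j$. Indeed, take $\mu$ with support $Z^j$, a matrix $\mathbf t$ whose $N$ rows list $Z^j_c$, and $w=\mu^N$. By Proposition 4.5, the restrictions of $O_j(P^w)$ to the variables given by $\mathbf t$ lie in $Z^j_c$, and the projections give all of $Z^j_c$. Since $O_j(P^w)\in\Delta_j$, the assertion follows.

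To compute $Z^j$ from the earlier systems, start with $Y=Z^{j-1}$ and repeat the following steps until nothing changes.

1. Delete a tuple if, for some $i<j$, no formal solution from $Y$ to $Z^i$ passes through it.
2. Delete a tuple if it has probability zero in every pseudo-solution supported within $Y$ with excess in $L_j$.

Each test in step 1 is a CSP on the variables $V\times D^D$, using singletons and the relations $Z^i_c$. These have bounded arity and are preserved by $\kappa_i$ (by $\kappa_1$ if $i=0$), so Theorem 2.3 applies. Step 2 is rational linear programming. Neither step deletes a tuple of $Z^j$, and the final $Y$ is $j$-good, so it equals $Z^j$. Solving the crisp instance $Z^s$ gives an element of $O_s(P)$.

Now let $Q$ be an arbitrary instance, with a solution $x^*$. Let $a$ be the coordinatewise minimum of $n_Q(x^*)$ and $T$. Choose at most $kT$ constraints whose costs under $x^*$ have count vector $a$. Form $P$ by deleting them and pinning their variables as in $x^*$. The vector $n^*=n_Q(x^*)-a$ is supported on $F$, and every assignment $y$ satisfies
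$$\|a+n_P(y)\|\ge\Phi_Q(y)\ge\Phi_Q(x^*)=\|a+n^*\|.$$
So $P$ is $s$-regular in the frame $a$, and each element of $O_s(P)$ is a solution of $Q$.

There are polynomially many choices of the frame, the deleted constraints, the pinned values and $n^*$. Run the procedure for each choice, abandoning it if a computed relation is empty or not preserved by the appropriate $\kappa_j$, or if the final CSP is unsatisfiable. At least one run returns a solution of $Q$, and comparing the outputs identifies one. □

## 5. Partially Ordered Costs

Fix an NP search problem $R$: given $z$, find a witness or report that there is none. We construct costs for which it is easy to find an assignment that cannot be improved, unless the instance encodes a circuit for $R$.

By the usual circuit construction, we can produce, in time polynomial in $n$, a system of NAND equations on variables $y_1,\dots,y_N$, with $N\ge2$. Its solutions with $(y_1,\dots,y_n)=z$ correspond efficiently to the witnesses for $z$.

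We use four *kinds* of constraint: unary *marks*, *tags* and *inputs*, and ternary *gates*. A gate has a NAND equation as its Boolean condition. An input has two versions, requiring 0 and 1 respectively. Marks and tags have no condition. Let $W(z)$ have the gates above, an input requiring $z_i$ on $y_i$ for each $i\le n$, one mark on each variable, and $i$ tags on $y_i$.

A *pebbling* gives each variable a subset of $\{1,2,3\}$. Its *signature* $\sigma\in\mathbb N^K$ counts the constraints according to their kind and the list of pebble sets on their arguments. Here $K$ is an absolute constant, and the two versions of an input are not distinguished. Write $|\sigma|$ for the sum of the entries.

For each $n$, list the signatures of the following pebblings of $W(z)$, where $|z|=n$:

- all pebbles on every variable;
- the $N^3$ pebblings placing each pebble on exactly one variable;
- no pebbles.

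They do not depend on $z$, and the marks and tags make them distinct. Order them as $\sigma_1,\dots,\sigma_L$ so that the total number of occurrences of pebbles is non-increasing. Thus $\sigma_1$ has all pebbles and $\sigma_L$ has none.

Define a partial map on $\mathbb N^K$, taking $n$ to be the number of inputs recorded in $\sigma$. Leave $\operatorname{next}(\sigma)$ undefined if $|\sigma|\ne|\sigma_1|$, or if pebble 1 occurs in $\sigma$ but never on a mark. Otherwise put
$$\operatorname{next}(\sigma_i)=\sigma_{i+1}\ \ (i<L),\qquad\operatorname{next}(\sigma_L)=\sigma_1,\qquad\operatorname{next}(\sigma)=\sigma_L\ \text{ for unlisted }\sigma.$$

**Definition 5.1** Consider tuples $(a_1,a_2,s_1,s_2,\theta,\gamma)$ with $a_i\in\mathbb N^K$, $s_i\in\mathbb N$, $\theta\in\{0,1,2\}$ and $\gamma\in\{0,1\}$. The *rank* of a tuple is $(\min(\theta,1),|a_1|+|a_2|)$, ordered lexicographically. A tuple is *mixed* if $a_1$ and $a_2$ are both non-zero.

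The costs are $\top$, the zero tuple, and the tuples of non-zero rank. Aggregation takes the maximum of the $\gamma$ entries and adds the others, except that it gives $\top$ if either argument is $\top$ or both have $\theta\ne0$. The following *moves* act on tuples.

1. Change $\gamma$ from 1 to 0.
2. If the tuple is mixed, change $\gamma$ from 0 to 1.
3. If $\theta=i\ne0$ and $s_i>0$, choose $\sigma\le a_i$ with $\operatorname{next}(\sigma)$ defined. Subtract $\sigma$ from $a_i$, add $\operatorname{next}(\sigma)$ to $a_{3-i}$, set $\theta=3-i$, strictly decrease $s_i$, and set $\gamma$ arbitrarily.

Write $\alpha\le\beta$ if $\beta=\top$, or both are tuples and $\alpha$ has smaller rank, or $\alpha$ can be reached from $\beta$ by zero or more moves. Let $E_R$ be the quotient by the equivalence of this preorder.

Moves preserve rank, so this is indeed a preorder. To check monotonicity, aggregate a tuple with both sides of $\alpha\le\beta$. If the left side becomes $\top$, so does the right. If neither does, a strict inequality of ranks persists, and each move remains a move or becomes trivial. Hence $E_R$ is a cost structure.

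Only polynomially many tuples can be reached from a tuple written in unary, and next is computable in polynomial time. So evaluations can be compared in polynomial time.

**Definition 5.2** Let $D$ consist of two *modes*, 1 and 2, and 24 *data values*. A data value is a symbol from $\{0,1,*\}$ together with a pebble set. The language $\Gamma_R$ contains the constants and the following functions.

- The unary *trigger*. On mode $i$ its cost has $\theta=i$ and all other entries zero.
- The five *data constraints* (mark, tag, gate and the two inputs), each with one extra argument for a mode. In mode $i$, the entry $a_i$ is the unit vector recording the kind and the pebble sets. If some data argument has symbol $*$, then $s_i=1$. If none does and the Boolean condition fails, then $\gamma=1$. All other entries are zero.

A mode in a data position, or a data value in a mode position, has cost $\top$.

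**Theorem 5.3** *For every NP search problem $R$, the problem* sCSP($\Gamma_R$) *is polynomial-time equivalent to $R$, with at most one query in each direction. Thus $R$ is equivalent to the problem for a finite language containing the constants, on a 26-element domain, over a c-semiring depending on $R$.*

**Proof:** Given $z$, take $W(z)$, use one new variable as the mode argument of every constraint, and put a trigger on it. Let $x$ be a solution. Its evaluation is not $\top$, so it has a mode and a signature $\sigma$. Since every variable is marked, $\operatorname{next}(\sigma)$ is defined.

Suppose $x$ uses $*$. Change the mode, choose a pebbling with signature $\operatorname{next}(\sigma)$, and remove all stars. The new evaluation is reached by move 3. It is strictly smaller, since no move increases $s_1+s_2$. Hence $x$ has no star.

Only move 1 can now apply to the evaluation of $x$, and it cannot be reversed. So, if $z$ has a witness, $x$ must have $\gamma=0$, and it supplies one. This reduces $R$ to sCSP($\Gamma_R$).

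Conversely, take any instance. All evaluations are $\top$ exactly when there are at least two triggers or the pins and argument positions of some variable conflict. In that case any assignment is a solution. Otherwise we consider only assignments with evaluation below $\top$. These all have the same rank.

Suppose two data constraints can receive different modes. Choose such modes, and give no unpinned data variable a star. This minimizes $s_1+s_2$, so a sequence of moves leading to another assignment cannot use move 3. Moves 1 and 2 are reversible on mixed tuples. The assignment is therefore a solution.

We may now assume that no assignment is mixed. Call a signature *realized* if it comes from a pebbling consistent with the pins. Call a realized signature $\sigma$ a *dead end* if $\operatorname{next}(\sigma)$ is undefined or not realized.

A dead end $\sigma$ gives a solution. Let $x$ have signature $\sigma$, with a star on every unpinned data variable, and let its data constraints have mode $i$. Suppose $y$ is strictly better. Since $s_{3-i}=0$, a sequence of moves from the evaluation of $x$ to that of $y$ uses move 3 at most once.

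- If it does not use move 3, then $y$ has as many starred constraints as $x$. So $y$ stars every constraint containing an unpinned data variable. Then $\gamma$ is determined by the pins, and the two evaluations are equal.
- If it uses move 3, that move must subtract all of $a_i=\sigma$, because $y$ is not mixed. Then $y$ realizes $\operatorname{next}(\sigma)$.

Both cases are contradictions. We therefore search for a dead end, as follows.

1. Put no pebbles on the unpinned variables, giving a signature $\sigma$. Every other pebbling has strictly more occurrences of pebbles. So $\sigma$ is a dead end unless $\sigma=\sigma_L$ and $\sigma_1$ is realized. This exception is easy to test, and implies that no data variable is pinned.
2. If some data variable has no mark, put pebble 1 on it alone. This gives a dead end.
3. Otherwise each $\sigma_i$ with $1<i<L$ can only be realized by placing each pebble on a single variable. Try all such placements. If some $\sigma_i$ is not realized, the predecessor of the first one is a dead end.

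If the search fails, every $\sigma_i$ is realized. From $\sigma_L$, there are $N$ marks in total. The signature with all three pebbles on $y_i$ gives a variable with one mark and $i$ tags. These $N$ variables use all the marks, so they are all the data variables, and we name them $y_1,\dots,y_N$.

The signature with pebbles $1,2,3$ on $y_i,y_j,y_l$ can now be realized only by that placement. It records the number of gates on $(y_i,y_j,y_l)$ and the number of inputs on $y_i$. Hence the data constraints, apart from their mode arguments, form $W(z)$ for some $z$.

Query $R$ on $z$, and output an assignment without stars that satisfies all the Boolean conditions if there is a witness. Only move 1 could improve its evaluation, and that would require a witness when none exists. So it is a solution. □

## 6. Applications

Cohen et al. (2004) proved that binary submodular languages are tractable for numerical costs, by a decomposition that relies on subtraction. We can now remove every assumption on the valuation structure, although we do not retain their cubic time bound.

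**Corollary 6.1** *Let $D$ be a finite lattice and $E$ any valuation structure. If every function of a finite language $\Gamma$ satisfies $\phi(x\wedge y)\oplus\phi(x\vee y)\le\phi(x)\oplus\phi(y)$, then* sCSP($\Gamma$) *is tractable.*

**Proof:** The constants satisfy the inequality, so we may add them. In every frame and instance,
$$\varepsilon(x\wedge y)+\varepsilon(x\vee y)\preceq\varepsilon(x)+\varepsilon(y).$$
By Lemma 3.4, $O_j(J)$ is closed under $\wedge$ and $\vee$ whenever $J$ is $j$-regular. At a real level, use this fact for $j-1$ and apply $\ell_j$ to the inequality. It follows that $\arg\min f_J$ is closed as well. Thus $\wedge$ is a cyclic polymorphism of every $\Delta_j$. □

Theorem 5.3 shows that factoring integers and finding graph isomorphisms are each equivalent to a semiring problem with a fixed finite language. It also has the following consequence.

**Corollary 6.2** *If $\mathrm P\ne\mathrm{NP}$, some finite language containing the constants, over a c-semiring, is neither tractable nor NP-hard, although its evaluations can be compared in polynomial time.*

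**Proof:** Ladner's (1975) construction gives a set of lengths, decidable in time polynomial in the length, such that satisfiability restricted to these lengths is neither in P nor NP-hard under Turing reductions. Encode formulas so that substituting a truth value for a variable preserves length. Finding a witness is then equivalent to the decision problem, and Theorem 5.3 applies. □

## 7. Conclusion

For finite languages containing the constants, the two frameworks for soft constraints have very different complexity. A total order on the costs is enough for a dichotomy, with no need for cancellation or a numerical representation. With partial orders, every NP search problem occurs.

We have not classified languages without the constants, or shown that the criterion of Theorem 4.6 is decidable. Also, Theorem 5.3 concerns finding one optimal assignment. Computing the semiring sum over all assignments is a different problem, which we have not considered.
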